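# Uniform Limit Theory for Polyspectral Means under Sharp Moment and Dependence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polyspectral mean of order $k$ is a weighted integral of the $k$th order polyspectrum of a stationary time series. Ghosh, McElroy and Lahiri proved asymptotic normality of its periodogram estimator for a fixed weight, assuming moments and summable autocumulants of all orders. We show that, for bounded weights, $2k+2$ moments and summable physical dependence coefficients suffice. Under these same conditions the central limit theorem holds uniformly over large classes of weights, including the indicators of all rectangles or all annuli. Counterexamples show, for every $k$, that neither the number of moments nor the summability can be relaxed. As applications we obtain simultaneous confidence bands and a test of the linear process hypothesis that is consistent against every departure in the bispectrum.

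## 1. Introduction

The spectral density describes a time series only up to second order. Interactions among three or more frequencies are recorded by the polyspectra (Brillinger and Rosenblatt, 1967), which in practice are often summarized by weighted integrals. The large sample theory of such integrals asks for moments of every order. This excludes basic nonlinear models such as ARCH. In this paper we determine how many moments and how weak a dependence the theory needs.

Let $\{X_t\}$ be a real stationary series, let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\iota=\sqrt{-1}$. The autocumulants, the polyspectrum and the polyspectral mean with weight $g:\mathbb T^k\to\mathbb C$ are
$$\gamma_k(h)=\operatorname{Cum}(X_0,X_{h_1},\dots,X_{h_k}),\qquad f_k(\lambda)=\sum_{h\in\mathbb Z^k}\gamma_k(h)e^{-\iota h\cdot\lambda},\qquad M_g=\int_{\mathbb T^k}f_k\,g\,d\lambda .$$
The Fourier series is understood in $L^2$.

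Ghosh, McElroy and Lahiri (2024), henceforth GML, prove in their Theorem 1 that the periodogram estimator of $M_g$ is asymptotically normal if all moments are finite and $\sum_h|h||\gamma_r(h)|<\infty$ for every $r$. They also announce a version with $2k+2$ moments for causal functions of i.i.d. variables, but the arXiv text contains neither its statement nor a proof. (A statement commented out of their source file requires $\sum_m m^{2k+2}a(m)<\infty$, where $a(m)$ is the $L^{2k+2}$ error made by discarding the innovations beyond lag $m$.) Earlier, Keenan (1987) obtained limit laws for functionals of higher-order sample spectra. Lii and Rosenblatt (1990) treated smoothed estimates of $f_k$ under strong mixing and finitely many cumulant conditions.

Our first contribution is a central limit theorem under the single condition $\sum_j\delta_{2k+2}(j)<\infty$ on the physical dependence coefficients of Wu (2005), for a process with $2k+2$ moments. No summability of cumulants is assumed, and the representation may be two-sided. We also show that the conclusion can fail with fewer moments, and that it can fail under any non-summable bound on the coefficients.

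Our second contribution is uniformity in $g$ at no further cost in moments or dependence. Even for $k=1$, the uniform results we know trade moments against the size of the class. Dahlhaus (1988) and Dahlhaus and Polonik (2009) use all moments. Mikosch and Norvaiša (1997) assume four moments, but for linear processes and under a stronger entropy condition. Bardet, Doukhan and León (2008) allow nonlinear processes and treat Sobolev balls. Fasen-Hartmann and Mayer (2022) review this work and point out the difficulty of weakening both assumptions together. For $k=1$ our theorem needs four moments and integrability of the entropy, where Dahlhaus and Polonik need integrability of its square. The hypotheses are not nested, since we sum over Fourier frequencies and use uniform entropy.

The proof expands the estimator in Wick products (Giraitis and Surgailis, 1986). Its main step is a maximal inequality for $N$ Wick forms that is polylogarithmic in $N$, although the leading forms may have only two moments. We obtain it by iterating a gradient inequality, a strategy used for other polynomial functionals by Boucheron, Bousquet, Lugosi and Massart (2005) and by Adamczak and Wolff (2015).

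Section 2 describes the estimator and the classes of weights. Section 3 states the asymptotic results, Section 4 gives the test of linearity, and Section 5 contains the proofs.

## 2. Background and examples

Fix $k\ge1$ and put $n=k+1$. For $\lambda\in\mathbb T^k$ write $\lambda_n=-(\lambda_1+\dots+\lambda_k)$. Let $\Lambda\subset\mathbb T$ be the group of Fourier frequencies $2\pi\ell/T$, and let $d(\omega)=\sum_{t=1}^TX_te^{-\iota\omega t}$. The estimator of GML is
$$\widehat M_g=(2\pi)^kT^{-k-1}\sum_{\lambda\in\Lambda^k}g(\lambda)\Phi(\lambda)\,d(\lambda_1)\cdots d(\lambda_n).\tag{2.1}$$
Here $\Phi(\lambda)=0$ if some nonempty proper subfamily of $\lambda_1,\dots,\lambda_n$ sums to zero in $\mathbb T$, and $\Phi(\lambda)=1$ otherwise. Thus $\Phi$ vanishes on a fraction at most $2^k/T$ of $\Lambda^k$. Adding a constant to the data does not change (2.1), so we take $EX_t=0$.

Let $g_T$ be the step function equal to $g(\lambda)$ on $\lambda+(0,2\pi/T]^k$ for $\lambda\in\Lambda^k$. Let $\|g\|_{\mathbb T}$ and $\|g\|_\Lambda=\|g_T\|_{\mathbb T}$ be the $L^2$ norms under the uniform probabilities on $\mathbb T^k$ and $\Lambda^k$. For a class $\mathcal G$, let $H(x)$ be the supremum, over finitely supported probabilities $\mu$, of the logarithm of the number of $L^2(\mu)$ balls of radius $x$ needed to cover $\mathcal G$. Put
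$$J(x)=\int_0^x(1+H(y))^{(k+1)/2}\,dy .$$

**Assumption G.** $\mathcal G$ is a class of Borel functions with $|g|\le1$, such that $\sup_{g\in\mathcal G}\int|g-g_T|\to0$ and $J(1)<\infty$.

Any other common bound on $|g|$ can be reduced to 1 by scaling. For the bias we use one of two further conditions. The first is
$$\sup_{g\in\mathcal G}\ \sup_{\lambda\in\mathbb T^k}\ \max_v\ \big\{\text{total variation of }x\mapsto g(\lambda+xv)\text{ on }\mathbb T\big\}<\infty,\tag{2.2}$$
where $v$ runs over the coordinate vectors and their pairwise differences. The second is
$$\sup_{g\in\mathcal G}\int|g-g_T|=O(T^{-1}),\tag{2.3}$$
which for a single weight is condition (3.3) of GML. Changing one coordinate at a time shows that (2.2) implies (2.3).

**Example 1.** Any finite family of bounded, almost everywhere continuous weights satisfies Assumption G. No symmetry is required.

**Example 2.** The indicators of all rectangles, ellipsoids or annuli in $(-\pi,\pi]^k$ form Vapnik–Chervonenkis classes, so $H(x)=O(\log(2/x))$. A segment meets such a set in at most two intervals, so (2.2) and Assumption G hold. Both survive multiplication by a fixed Lipschitz function on the cube.

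**Example 3.** A Hölder ball of smoothness $s$ has $H(x)=O(x^{-k/s})$. It satisfies Assumption G and (2.2) when $s>k(k+1)/2$.

## 3. Asymptotic Results for Polyspectral Means

### 3.1. Asymptotic mean and variance

Let $\{\epsilon_s\}_{s\in\mathbb Z}$ be i.i.d. and let $\{\epsilon'_s\}$ be an independent copy. If $Y$ is a function of $\{\epsilon_s\}$, then $Y^{(s)}$ denotes its value when $\epsilon_s$ alone is replaced by $\epsilon_s'$. Write $\delta_p(j)=\|X_j-X_j^{(0)}\|_p$.

**Assumption D[k].** $X_t=\Xi(\dots,\epsilon_{t-1},\epsilon_t,\epsilon_{t+1},\dots)$ for a measurable $\Xi$, with $E|X_0|^{2k+2}<\infty$ and
$$\Theta=\sum_{j\in\mathbb Z}\delta_{2k+2}(j)<\infty .$$

For instance, the ARCH process $X_t=\epsilon_t(a_0+a_1X_{t-1}^2)^{1/2}$ satisfies D[k] when $a_1^{k+1}E\epsilon_0^{2k+2}<1$. With Gaussian innovations and $a_1>0$ it never has all moments.

Below, $|h|$ is the maximum norm.

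**Assumption B.** Either (a) condition (2.2) holds, or (b) condition (2.3) holds and
$$\sum_h|h|\,\gamma_r(h)^2<\infty,\qquad 1\le r\le k.\tag{3.1}$$

**Proposition 1.** *Under D[k], $\gamma_r\in\ell^2$ for $r\le k$, so $M_g$ is defined for bounded $g$. Condition (3.1) holds if in addition $\sum_j|j|\delta_2(j)^2<\infty$. Under D[k] and Assumption B, for a class with $|g|\le1$,*
$$\sup_{g\in\mathcal G}|E\widehat M_g-M_g|=o(T^{-1/2}).$$

For times $t_S=(t_i)_{i\in S}$, the Wick products ${:}X_{t_S}{:}$ are defined recursively by ${:}X_{t_\emptyset}{:}=1$ and
$$\prod_{i\in S}X_{t_i}=\sum_{R\subset S}{:}X_{t_R}{:}\ E\prod_{i\in S\setminus R}X_{t_i}.\tag{3.2}$$
For $h\in\mathbb Z^k$ put $e_h(\lambda)=e^{\iota h\cdot\lambda}$ and $\xi_t(h)={:}X_{t+h_1}\cdots X_{t+h_k}X_t{:}$, and set
$$V(e_h,e_{h'})=(2\pi)^{2k}\lim_{T\to\infty}\frac1T\sum_{s,t=1}^TE\,\xi_s(h)\xi_t(h').\tag{3.3}$$

To express $V$ in the frequency domain, let $\Pi$ be the set of partitions of $\{1,\dots,2n\}$ in which every block meets both $\{1,\dots,n\}$ and its complement. For $\lambda,\omega\in\mathbb T^k$ put $x=(\lambda_1,\dots,\lambda_n,-\omega_1,\dots,-\omega_n)$. Let $\mathbb H_\pi$ be the group of pairs $(\lambda,\omega)$ for which $x$ sums to zero on each block $b$ of $\pi$, and let $\sigma_\pi$ be its Haar probability. Write $\tilde f(x_b)$ for $f_{|b|-1}$ evaluated at any $|b|-1$ of the coordinates $x_i$, $i\in b$. Finally, let
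$$Z_T(g)=\sqrt T\,(\widehat M_g-E\widehat M_g).$$

**Proposition 2.** *Under D[k], the limit (3.3) exists and extends to a sesquilinear form on $L^2(\mathbb T^k)$ with $0\le V(g,g)\le C_k\Theta^{2n}\|g\|_{\mathbb T}^2$. If $\{g,g'\}$ satisfies Assumption G, then $EZ_T(g)\overline{Z_T(g')}\to V(g,g')$. If moreover $\gamma_r\in\ell^1$ for $r\le2k+1$, then*
$$V(g,g')=(2\pi)^{2k}\sum_{\pi\in\Pi}\int_{\mathbb H_\pi}g(\lambda)\overline{g'(\omega)}\prod_{b\in\pi}\tilde f(x_b)\,d\sigma_\pi .\tag{3.4}$$

Formula (3.4) is the variance formula (3.7) of GML with its normalization made explicit. Their sum over matrices lists a partition with $m$ blocks $m!$ times, and leaves the measure on $\mathbb H_\pi$ unspecified.

### 3.2. Asymptotic normality

Let $\{Z(e_h)\}$ be a real centered Gaussian family with covariance (3.3). Extend $Z$ to $L^2(\mathbb T^k)$ by linearity and mean square continuity.

**Theorem 1.** *Let $k\ge1$, and suppose that Assumptions D[k] and G hold. Then $Z$ has a version that is uniformly $\|\cdot\|_{\mathbb T}$-continuous on $\mathcal G$, and*
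$$Z_T\Rightarrow Z\quad\text{in }\ell^\infty(\mathcal G),\qquad \sup_TE\sup_{g\in\mathcal G}|Z_T(g)|^2<\infty .$$
*If Assumption B also holds, then $\{\sqrt T(\widehat M_g-M_g)\}_{g\in\mathcal G}\Rightarrow Z$ in $\ell^\infty(\mathcal G)$. In particular, if $g\in\mathcal G$ and $g(-\lambda)=\overline{g(\lambda)}$, then*
$$\sqrt T\,(\widehat M_g-M_g)\Rightarrow\mathcal N(0,V(g,g)).$$

For the classes in Examples 2 and 3, D[k] is therefore the only condition on the process. The theorem contains the finite moment version announced by GML for bounded weights, because $\delta_{2k+2}(j)\le2a(j-1)$.

**Remark 1.** For finite $\mathcal G$, Assumption D[k] may be replaced by the existence of all moments together with $\gamma_r\in\ell^1$ for all $r$. So the proof also recovers Theorem 1 of GML for bounded weights, which include all their examples. We do not treat unbounded weights, and we do not claim that the exponent in $J$ is optimal.

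The conditions on the process are sharp already for the weight $g\equiv1$.

**Theorem 2.** *Let $k\ge1$ and $g\equiv1$. In each of the following cases, there are no constants $m_T$ for which $\sqrt T(\widehat M_g-m_T)$ is tight.*

*(i) The $X_t$ are i.i.d. with $E|X_0|^{2k+1}<\infty$ and $E|X_0|^{2k+2}=\infty$.*

*(ii) Given any $c_j\ge0$ with $\sum_{j\ge1}c_j=\infty$, $\{X_t\}$ is a suitable bounded causal process with $\delta_{2k+2}(j)\le c_j$ for all $j\ge1$.*

The limit law can be estimated by the subsampling method of Politis and Romano (1994). Let $\widehat M_{g,t}$ be the estimator computed from $X_{t+1},\dots,X_{t+T'}$. Let $\widehat F_T$ be the empirical distribution function of
$$\sqrt{T'}\,\sup_{g\in\mathcal G}|\widehat M_{g,t}-\widehat M_g|,\qquad 0\le t\le T-T'.$$

**Corollary 1.** *Under Assumptions D[k], G and B, let $T'\to\infty$ and $T'/T\to0$. Then $\widehat F_T(x)\to F(x)=P(\sup_{\mathcal G}|Z|\le x)$ in probability at each continuity point of $F$.*

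The supremum norm of a tight centered Gaussian process has a continuous distribution unless the process is identically zero (Tsirelson, 1975). Apart from that case, the quantiles of $\widehat F_T$ give asymptotically exact simultaneous confidence bands for $\{M_g:g\in\mathcal G\}$.

## 4. Testing of the Linear Process Hypothesis Using the Bispectrum

Let $k=2$. Following GML, consider the hypothesis
$$H_0:\quad X_t=\sum_j\psi_j\epsilon_{t-j},$$
where the filter is known and the $\epsilon_t$ are centered and i.i.d. Assume that $0<E\epsilon_0^6<\infty$, that $\sum_j|j||\psi_j|<\infty$, and that $\psi(z)=\sum_j\psi_jz^j$ has no zero on the unit circle.

Put $\Psi(\lambda)=\prod_{i=1}^3\psi(e^{-\iota\lambda_i})$. GML use the fact that $f_2/\Psi$ is constant under $H_0$, and test finitely many of its Fourier coefficients. Theorem 1 allows us to test the whole function. For rectangles $A\subset(-\pi,\pi]^2$ define
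$$u_A=1_A-\frac{|A|}{4\pi^2},\qquad g_A=\frac{u_A}{\Psi},\qquad \mathcal T=\sqrt T\,\sup_A|\widehat M_{g_A}|,$$
and compute $\widehat F_T$ for the class $\{g_A\}$ as in Corollary 1.

**Theorem 3.** *Let $0<\alpha<1$. The test that rejects when $\widehat F_T(\mathcal T)>1-\alpha$ has asymptotic level $\alpha$ under $H_0$. Its power tends to one for every process satisfying D[2] for which $f_2/\Psi$ is not almost everywhere constant.*

## 5. Proofs

Constants $C$ do not depend on $T$, on $N$, or on the individual weights and arrays. In Lemmas 2 and 3 they depend only on $k$. Assumption D[k] is in force unless stated otherwise, and $\delta=\delta_{2n}$.

### 5.1. Maximal inequalities

For a real function $Y$ of the innovations, put $\nabla Y=\big(\sum_s(Y-Y^{(s)})_+^2\big)^{1/2}$. The first lemma combines the Herbst argument with the use of mutual information to control a randomly selected index, as in Russo and Zou (2016).

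**Lemma 1.** *Let $2\le\rho<\infty$ and $Y_1,\dots,Y_N\in L^\rho$. Then*
$$\Big\|\big(\max_jY_j-\max_jEY_j\big)_+\Big\|_\rho\le C_\rho\sqrt{1+\log N}\ \Big\|\max_j\nabla Y_j\Big\|_\rho .$$

*Proof.* Group the $\epsilon_s$ with $|s|>m$ into one variable. Resampling it changes $Y_j$ by $o(1)$ in $L^\rho$ as $m\to\infty$, so it suffices to treat finitely many independent variables.

We use two results of Boucheron et al. (2005). Their Theorem 2 gives $\|(Y-EY)_+\|_\rho\le\sqrt{3\rho}\,\|\nabla Y\|_\rho$. Tensorization of entropy and their inequality (3.8) give, for a bounded positive variable $p$,
$$Ep\log\frac p{Ep}\le\sum_sE(p-p^{(s)})_+\log\frac p{p^{(s)}}\le\sum_sE\,p\Big(\log\frac p{p^{(s)}}\Big)_+^2 .\tag{5.1}$$
Since $\nabla\max_jY_j\le\max_j\nabla Y_j$, the first result reduces the lemma to
$$E\max_jY_j\le\max_jEY_j+\sqrt{32\,v\log N},\qquad v=E\max_j(\nabla Y_j)^2.\tag{5.2}$$

For $\beta>0$ and a strictly positive probability vector $\nu$, define
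$$Q=\beta^{-1}\log\sum_j\nu_je^{\beta Y_j},\qquad p_j=\nu_je^{\beta(Y_j-Q)},\qquad \phi(\beta)=\sup_\nu EQ .$$
Let $K$ denote relative entropy, and put $\bar p=Ep$ and $I=EK(p|\bar p)$. By convexity, $Q-Q^{(s)}\le\sum_jp_j(Y_j-Y_j^{(s)})$. Exchangeability and Jensen's inequality then give
$$E(Q^{(s)}-Q)_+^2=E(Q-Q^{(s)})_+^2\le E\sum_jp_j(Y_j-Y_j^{(s)})_+^2 .$$
Summing (5.1) over the $p_j$, we obtain
$$I\le2\beta^2\sum_sE\Big[\sum_jp_j(Y_j-Y_j^{(s)})_+^2+(Q^{(s)}-Q)_+^2\Big]\le4\beta^2v .$$

Now $Q=\sum_jp_jY_j-K(p|\nu)/\beta$, and $EK(p|\nu)=I+K(\bar p|\nu)\ge I$. The Gibbs variational inequality with parameter $\beta/2$ and prior $\bar p$ gives $E\sum_jp_jY_j-2I/\beta\le\phi(\beta/2)$. Hence $EQ\le\phi(\beta/2)+I/\beta$, and so
$$\phi(\beta)\le\phi(\beta/2)+4\beta v .$$
Hoeffding's lemma gives $Q\le\sum_j\nu_jY_j+\frac\beta2\max_jY_j^2$, so $\limsup_{\beta\to0}\phi(\beta)\le\max_jEY_j$. Iterating, $\phi(\beta)\le\max_jEY_j+8\beta v$. The uniform $\nu$ gives $E\max_jY_j\le\phi(\beta)+\beta^{-1}\log N$. Optimizing over $\beta$ proves (5.2). ∎

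We use three algebraic properties of Wick products (Giraitis and Surgailis, 1986).

- **(W1)** $E\,{:}X_{t_S}{:}=0$ for $S\ne\emptyset$.
- **(W2)** ${:}X_{t_S}{:}=P_{t_S}((X_{t_i})_{i\in S})$ for polynomials satisfying $P_{t_S}(x+y)=\sum_{R\subset S}P_{t_{S\setminus R}}(x)\prod_{i\in R}y_i$.
- **(W3)** The expected product of two Wick products is the sum of the products of cumulants over those partitions of all the factors in which each block meets both Wick products.

For a finitely supported array $a$ on $\mathbb Z^r$, let $W(a)=\sum_ta(t)\,{:}X_{t_1}\cdots X_{t_r}{:}$. Freezing the coordinates in $R\subset\{1,\dots,r\}$ gives a form $W(a(t_R,\cdot))$ of order $r-|R|$. A form of order zero is just its coefficient. Define
$$U_t^2=\Theta\sum_s\frac{|X_t-X_t^{(s)}|^2}{\delta(t-s)},\qquad U_{t_R}=\prod_{i\in R}U_{t_i},$$
omitting terms with $\delta(t-s)=0$. Minkowski's inequality gives $\|U_t\|_{2n}\le\Theta$. By (W2),
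$$W(a)^{(s)}-W(a)=\sum_{R\ne\emptyset}\sum_{t_R}W(a(t_R,\cdot))\prod_{i\in R}(X_{t_i}^{(s)}-X_{t_i}).$$
Apply Cauchy–Schwarz to the sum over $t_R$, with weights $\prod_{i\in R}\delta(t_i-s)$ of total mass $\Theta^{|R|}$. Then use $\sum_s\prod_iy_{s,i}\le\prod_i\sum_sy_{s,i}$ for nonnegative $y_{s,i}$. This gives the pathwise bound
$$\Big(\sum_s|W(a)-W(a)^{(s)}|^2\Big)^{1/2}\le\sum_{R\ne\emptyset}\Big(\sum_{t_R}U_{t_R}^2\,|W(a(t_R,\cdot))|^2\Big)^{1/2}.\tag{5.3}$$
The variables $U_t$ do not depend on $a$, which is what makes uniformity possible.

For $r=1$ the next lemma is Proposition 1 of El Machkouri, Volný and Wu (2013). Liu and Wu (2010) give related bounds for quadratic forms.

**Lemma 2.** *For $1\le r\le n$, $\|W(a)\|_{2n/r}\le C\Theta^r\|a\|_{\ell^2}$. The same holds if the $r$ factors come from different stationary functions of the innovations in $L^{2n}$, each with dependence coefficients at most $\delta$.*

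*Proof.* Apply Lemma 1 with $N=1$ to $\pm\operatorname{Re}W(a)$ and $\pm\operatorname{Im}W(a)$. By (W1), (5.3), and the inequalities of Minkowski and Hölder,
$$\|W(a)\|_{2n/r}\le C\sum_{R\ne\emptyset}\Theta^{|R|}\Big(\sum_{t_R}\|W(a(t_R,\cdot))\|_{2n/(r-|R|)}^2\Big)^{1/2}.$$
Induction on $r$ gives the bound. For different processes, use a separate sequence $U_t$ for each factor. ∎

Index $\{1,\dots,T\}$ by $\mathbb Z_T$. If $|S|=m\ge1$, the shift by $(1,\dots,1)$ splits $\mathbb Z_T^S$ into orbits $O$ of $T$ points. Give each orbit the uniform probability. For an array $c$ on $\mathbb Z_T^S$ put
$$\rho_m=\frac{2n}{n-m},\qquad\|c\|_{(m)}^2=\sum_O\|c\|_{L^{\rho_m}(O)}^2,$$
with $\rho_n=\infty$. For $m=0$ and a number $c$, put $\rho_0=2$ and $\|c\|_{(0)}=T^{-1/2}|c|$.

**Lemma 3.** *For $1\le r\le n$ and arrays $a_1,\dots,a_N$ on $\{1,\dots,T\}^r$,*
$$T^{-1/2}\Big\|\max_j|W(a_j)|\Big\|_2\le C\Theta^r(1+\log N)^{r/2}\max_j\|a_j\|_{(r)} .$$

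*Proof.* We begin with a deterministic inequality. Let $S$ and $R\ne\emptyset$ be disjoint, with $|S|=m$. Let $u_t\ge0$, $u_{t_R}=\prod_{i\in R}u_{t_i}$ and $\bar u=(T^{-1}\sum_{t=1}^Tu_t^{2n})^{1/(2n)}$. Then
$$\Big\|t_S\mapsto\Big(\sum_{t_R}u_{t_R}^2|c(t_S,t_R)|^2\Big)^{1/2}\Big\|_{(m)}\le\bar u^{|R|}\,\|c\|_{(m+|R|)}.\tag{5.4}$$
To prove this for $m\ge1$, parametrize an orbit by $t_S=t^0+\tau$, where $\tau\in\mathbb Z_T$ is added to every coordinate, and substitute $t_R=h+\tau$. Use Minkowski's inequality in $L^{\rho_m/2}$, and then Hölder's inequality with $1/\rho_m=|R|/(2n)+1/\rho_{m+|R|}$. The squared norm on this orbit is at most
$$\sum_{h}\big\|u_{h+\tau}\,c(t^0+\tau,h+\tau)\big\|_{L^{\rho_m}(\tau)}^2\le\bar u^{2|R|}\sum_h\big\|c(t^0+\tau,h+\tau)\big\|^2_{L^{\rho_{m+|R|}}(\tau)} .$$
The pairs $(t^0,h)$ represent each orbit of $\mathbb Z_T^{S\cup R}$ exactly once, so summing gives (5.4). For $m=0$, the square of the left side is $\sum_O\|u_{t_R}c\|_{L^2(O)}^2$, and Hölder's inequality applies directly.

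Normalize $\max_j\|a_j\|_{(r)}=1$. For $S\subset\{1,\dots,r\}$ with $|S|=m$, put
$$c_j(t_S)=W(a_j(t_S,\cdot)),\qquad Y_{j,S}=\|c_j\|_{(m)} .$$
We prove by downward induction on $m$ that
$$\Big\|\max_jY_{j,S}\Big\|_{\rho_m}\le C\big(\Theta\sqrt{1+\log N}\big)^{r-m}.\tag{5.5}$$
The case $m=r$ is the normalization, and the case $m=0$ is the lemma. Let $m<r$.

Since $\rho_m\le2n/(r-m)$, Lemma 2 gives $\|c_j(t_S)\|_{\rho_m}\le C\Theta^{r-m}\|a_j(t_S,\cdot)\|_{\ell^2}$. Jensen's inequality on each orbit, followed by (5.4) with $u\equiv1$, yields $EY_{j,S}^2\le C\Theta^{2(r-m)}$.

The norm $\|\cdot\|_{(m)}$ is increasing in the absolute values of the entries. By duality, for each realization there is an array $y\ge0$ such that $\sum y|c_j|=Y_{j,S}$ and $\sum y|c|\le\|c\|_{(m)}$ for all $c$. Hence $Y_{j,S}-Y_{j,S}^{(s)}\le\sum y|c_j-c_j^{(s)}|$. Minkowski's inequality, (5.3) and (5.4) give
$$\nabla Y_{j,S}\le\Big\|\Big(\sum_s|c_j-c_j^{(s)}|^2\Big)^{1/2}\Big\|_{(m)}\le\sum_{\emptyset\ne R\subset S^c}\bar U^{|R|}\,Y_{j,S\cup R}.$$
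Since $\|\bar U\|_{2n}\le\Theta$, Lemma 1 and Hölder's inequality yield
$$\Big\|\max_jY_{j,S}\Big\|_{\rho_m}\le C\Theta^{r-m}+C\sqrt{1+\log N}\sum_{\emptyset\ne R\subset S^c}\Theta^{|R|}\Big\|\max_jY_{j,S\cup R}\Big\|_{\rho_{m+|R|}} .$$
This proves (5.5). ∎

### 5.2. Proof of Proposition 1

**Square summability.** By (W3), $\sum_ha(h)\gamma_r(h)=EX_0W(a)$. Lemma 2 and duality give $\|\gamma_r\|_{\ell^2}\le C\Theta^r\|X_0\|_2$.

Let $X_t^{[m]}=E(X_t\mid\epsilon_{t-m},\dots,\epsilon_{t+m})$. Its dependence coefficients are at most $\delta$, and its autocumulant with $r$ lags vanishes for $|h|>2rm$. Replace $X$ by $X^{[m]}$ in $\gamma_r$, one argument at a time. In each resulting difference, shift the argument $X-X^{[m]}$ to time zero and apply the same duality bound. With the Efron–Stein inequality, this gives
$$\sum_{|h|>2rm}\gamma_r(h)^2\le C\|X_0-X_0^{[m]}\|_2^2\le C\sum_{|j|>m}\delta_2(j)^2 .$$
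Summing over $m\ge0$ proves the assertion about (3.1).

**Cumulants of Fourier transforms.** Let $|h|_T$ be the distance from $h$ to $T\mathbb Z^r$, and let $\langle\ell\rangle=1+|\ell|_T$. If $\omega\in\Lambda^{r+1}$ has sum $2\pi\ell/T$, then
$$\kappa(\omega):=T^{-r-1}\operatorname{Cum}(d(\omega_1),\dots,d(\omega_{r+1}))=T^{-r}\sum_h\gamma_r(h)w_\ell(h)e^{-\iota\sum_{i\le r}h_i\omega_i}.\tag{5.6}$$
Here $w_\ell(h)=T^{-1}\sum_te^{-2\pi\iota\ell t/T}$, summed over the interval of those $t$ for which $t,t+h_1,\dots,t+h_r$ all lie in $\{1,\dots,T\}$.

This interval is empty if $|h|\ge T$, so each residue class modulo $T$ contributes at most $2^r$ lags. Either the interval or its complement has at most $2|h|_T$ points. Together with the geometric sum formula, this gives
$$|w_\ell(h)|\le2\min(|h|_T/T,\ 1/\langle\ell\rangle),\qquad\ell\not\equiv0.$$

For $\ell\not\equiv0$, let $\Gamma_r(\ell)$ be the sum of $|\kappa(\omega)|$ over all $\omega$ with sum $2\pi\ell/T$. Set $\Gamma_r(0)=0$. Cauchy–Schwarz and Parseval's identity give
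$$\Gamma_r(\ell)^2\le C\sum_h\gamma_r(h)^2\min(|h|/T,\ 1/\langle\ell\rangle)^2.\tag{5.7}$$
For $0<\eta<1$ the minimum is at most $\min(|h|/T,1)^\eta\langle\ell\rangle^{\eta-1}$. Dominated convergence gives $\sup_\ell\langle\ell\rangle^{1-\eta}\Gamma_r(\ell)\to0$. On $\mathbb Z_T$ we have $\langle\cdot\rangle^{\eta-1}*\langle\cdot\rangle^{\eta'-1}\le C\langle\cdot\rangle^{\eta+\eta'-1}$ for positive $\eta,\eta'$ with $\eta+\eta'<1$. Hence every convolution $B$ of one or more of the $\Gamma_r$ satisfies
$$\sup_\ell\,\langle\ell\rangle^{1-\eta}B(\ell)\to0\qquad\text{for each }\eta\in(0,1).\tag{5.8}$$

**A consequence of (2.2).** Put $G=g\Phi$. Fix all frequencies outside a set $b\subset\{1,\dots,n\}$ of size $r+1$, and regard $G$ as a function of the first $r$ frequencies in $b$. Let $\hat G(h)=T^{-r}\sum_{\omega\in\Lambda^r}G(\omega)e^{-\iota h\cdot\omega}$.

On each coordinate line, $\Phi$ either vanishes identically or has at most $2^n$ zeros. So under (2.2), $G$ has uniformly bounded variation on these lines. A shift by $s$ grid steps therefore has mean squared effect at most $Cs/T$. By Parseval's identity,
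$$\sum_{h\bmod T}|\hat G(h)|^2\sin^2(\pi sh_i/T)\le Cs/T.$$
Average over $1\le s\le L$, using $L^{-1}\sum_{s\le L}\sin^2(\pi sx)\ge\frac14\min(Lx,1)^2$ for $0\le x\le\frac12$. For all integers $L\ge1$ we obtain
$$\sum_{h\bmod T}|\hat G(h)|^2\min(|h|_T/T,\ 1/L)^2\le\frac C{TL}.\tag{5.9}$$

**Partitions with several blocks.** The moment–cumulant formula gives $E\widehat M_g=(2\pi)^k\sum_\pi E_\pi$, where $\pi$ runs over the partitions of $\{1,\dots,n\}$ without singletons and
$$E_\pi=\sum_\lambda G(\lambda)\prod_{b\in\pi}\kappa(\lambda_b).$$
Suppose that $\pi$ has at least two blocks. Then $G$ vanishes whenever a block has frequency sum zero.

In case (a), first sum over one block $b$, with the other frequencies fixed. By (5.6) and (5.9), this sum has modulus
$$\Big|\sum_h\gamma_r(h)w_\ell(h)\hat G(h)\Big|\le C(T\langle\ell\rangle)^{-1/2}.$$
Let $B$ be the convolution belonging to the remaining blocks. By (5.8),
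$$|E_\pi|\le CT^{-1/2}\sum_\ell\langle\ell\rangle^{-1/2}B(-\ell)=o(T^{-1/2}).$$

In case (b), (5.7) gives $\|\Gamma_r\|_{\ell^2}^2\le CT^{-1}\sum_h|h|\gamma_r(h)^2\le C/T$, and hence $\|\Gamma_r\|_{\ell^1}\le C$. Since $|E_\pi|$ is at most the value at zero of a convolution of at least two such functions, $E_\pi=O(1/T)$.

**The partition with one block.** Now take $b=\{1,\dots,n\}$, so that $E_\pi=\sum_h\gamma_k(h)w_0(h)\hat G(h)$. Parseval's identity gives
$$(2\pi)^{-k}\int G_Tf_k=\sum_h\gamma_k(h)\chi(h)\hat G(h),\qquad\chi(h)=\int_{[0,1]^k}e^{-2\pi\iota h\cdot x/T}dx .$$
In both cases $|G_T-g|\le2$ and $\int|G_T-g|\le C/T$. Thus, for every $A>0$,
$$\Big|\int(G_T-g)f_k\Big|\le CA/T+CT^{-1/2}\big\|f_k1_{\{|f_k|>A\}}\big\|_{\mathbb T}.$$
So this integral is $o(T^{-1/2})$.

It remains to bound $\sum_h\gamma_k(h)z(h)$, where $z=(w_0-\chi)\hat G$. Over each residue class modulo $T$, the nonnegative numbers $w_0(h)$ sum to one by counting, and the numbers $|\chi(h)|^2$ sum to one by Parseval's identity. At a representative with $|h|\le T/2$,
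$$1-w_0(h)\le2|h|/T,\qquad|1-\chi(h)|\le C|h|/T,\qquad1-|\chi(h)|^2\le C|h|^2/T^2 .$$
Therefore the sum of $|w_0-\chi|^2$ over the class of $h$ is at most $C|h|_T^2/T^2$.

In case (a), (5.9) with $L=1$ gives $\sum_h|z(h)|^2\le C/T$. In case (b), the bounds $|h|\ge|h|_T$ and $\sum_{h\bmod T}|\hat G(h)|^2\le1$ give $\sum_h|z(h)|^2/(1+|h|)\le C/T$. Also $z(h)=O(1/T)$ for fixed $h$. Split the sum at $|h|=A$ and apply Cauchy–Schwarz to the tail, using $\gamma_k\in\ell^2$ in case (a) and (3.1) in case (b). Letting $T\to\infty$ and then $A\to\infty$ gives $\sum_h\gamma_k(h)z(h)=o(T^{-1/2})$. All bounds are uniform in $g$. ∎

### 5.3. Proof of Proposition 2

For a function $g$ on $\Lambda^k$ define
$$a^g(t)=T^{-k}\sum_\lambda g(\lambda)e^{-\iota\sum_{i\le n}\lambda_it_i},\qquad L_T(g)=(2\pi)^kT^{-1/2}W(a^g),\qquad R_T=Z_T-L_T,$$
where $t\in\{1,\dots,T\}^n$.

**Lemma 4.** *There are measures $\mu_T$ on $\Lambda^k$, with total mass tending to zero, such that for all functions $g_1,\dots,g_N$,*
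$$\Big\|\max_j|L_T(g_j)|\Big\|_2\le C_k\Theta^n(1+\log N)^{n/2}\max_j\|g_j\|_\Lambda,$$
$$\Big\|\max_j|R_T(g_j)|\Big\|_2\le C(1+\log N)^{n/2}\max_j\|g_j\|_{L^2(\mu_T)} .$$

*Proof.* The array $a^g$ is constant on orbits, so Parseval's identity gives $\|a^g\|_{(n)}=\|g\|_\Lambda$. The first bound follows from Lemma 3.

Insert (3.2) in (2.1). The empty set contributes $E\widehat M_g$, and so
$$R_T(g)=-L_T(g(1-\Phi))+(2\pi)^kT^{-1/2}\sum_SW(a_{g,S}),\tag{5.10}$$
where $S$ runs over the nonempty proper subsets of $\{1,\dots,n\}$ and
$$a_{g,S}(t_S)=T^{-k}\sum_\lambda G(\lambda)e^{-\iota\lambda_S\cdot t_S}\,E\prod_{i\notin S}d(\lambda_i).$$
The first term in (5.10) is controlled by the measure with weights $T^{-k}(1-\Phi)$, whose mass is $O(1/T)$. By Lemma 3, it remains to bound each $\|a_{g,S}\|_{(m)}^2$, $m=|S|$, by the integral of $|g|^2$ against a measure of mass $o(1)$.

Put $p(\lambda_{S^c})=T^{m-n}E\prod_{i\notin S}d(\lambda_i)$ if no nonempty subfamily of $\lambda_{S^c}$ sums to zero, and $p=0$ otherwise. Let $B(\ell)$ be the sum of $|p|$ over all $\lambda_{S^c}$ with sum $2\pi\ell/T$. By the moment–cumulant formula, $B$ is bounded by a finite sum of convolutions of the $\Gamma_r$. Hence it satisfies (5.8). Define
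$$q(\lambda_S)=\sum_{\lambda_{S^c}}G(\lambda)p(\lambda_{S^c}),\qquad u_\ell(t^0)=T^{1-m}\sum_{\lambda_S:\ \sum_{i\in S}\lambda_i=-2\pi\ell/T}q(\lambda_S)e^{-\iota\lambda_S\cdot t^0},$$
where the first sum is subject to $\lambda_1+\dots+\lambda_n=0$. Then
$$a_{g,S}(t^0+\tau)=\sum_\ell u_\ell(t^0)e^{2\pi\iota\ell\tau/T}.$$

Let $t^0$ run over the orbit representatives with last coordinate zero. Parseval's identity and Cauchy–Schwarz give
$$\sum_{t^0}|u_\ell(t^0)|^2\le B(\ell)\,T^{1-m}\sum_{\lambda:\ \sum_{i\notin S}\lambda_i=2\pi\ell/T}|g(\lambda)|^2\,|p(\lambda_{S^c})|=:\int|g|^2d\nu_\ell ,$$
and $\nu_\ell$ has mass $B(\ell)^2$.

Take $\alpha=1-1/(2n)$, so that $\alpha n/m>1$. The conjugate exponent of $\rho_m$ is $2n/(n+m)$. The Hausdorff–Young and Hölder inequalities give
$$\|a_{g,S}(t^0+\cdot)\|_{L^{\rho_m}}^2\le\Big(\sum_\ell\langle\ell\rangle^{-\alpha n/m}\Big)^{m/n}\sum_\ell\langle\ell\rangle^\alpha|u_\ell(t^0)|^2 .$$
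Thus $\|a_{g,S}\|_{(m)}^2\le C\sum_\ell\langle\ell\rangle^\alpha\int|g|^2d\nu_\ell$. The measure $\sum_\ell\langle\ell\rangle^\alpha\nu_\ell$ has mass $\sum_\ell\langle\ell\rangle^\alpha B(\ell)^2$, which tends to zero by (5.8) with $\eta=1/(8n)$. Adding the measures belonging to the terms of (5.10) gives $\mu_T$. ∎

We need the following facts from El Machkouri et al. (2013, Propositions 2 and 3, Lemma 2 and Theorem 1). Let $\xi_t$ be a centered stationary function of the innovations with summable $L^2$ dependence coefficients. Then $T^{-1/2}\sum_{t\le T}\xi_t$ has a limiting variance and converges to the centered normal law with that variance. Moreover,
$$\lim_{m\to\infty}\sup_T\Big\|T^{-1/2}\sum_{t\le T}(\xi_t-\xi_t^{[m]})\Big\|_2=0.\tag{5.11}$$
By Hölder's inequality, these facts apply to every finite real linear combination of the $\xi_t(h)$.

The array $a^{e_h}$ is the indicator of $t_i\equiv t_n+h_i \pmod T$ for all $i\le k$. Therefore
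$$\Big\|L_T(e_h)-(2\pi)^kT^{-1/2}\sum_{t\le T}\xi_t(h)\Big\|_2=O(T^{-1/2}).\tag{5.12}$$
By polarization the limit (3.3) exists. For trigonometric polynomials $u$, the variables $L_T(u)$ converge jointly to $Z(u)$, and their covariances converge too. Lemma 4 gives $V(u,u)\le C_k\Theta^{2n}\|u\|_{\mathbb T}^2$, so $V$ extends to $L^2$. For $g$ as in Assumption G we have $\|g-g_T\|_{\mathbb T}\to0$, and Lemma 4 gives
$$\limsup_T\|Z_T(g)-L_T(u)\|_2\le C\|g-u\|_{\mathbb T}.\tag{5.13}$$
Convergence of the covariances follows by density.

Finally, suppose that $\gamma_r\in\ell^1$ for $r\le2k+1$. By (W3) and Fourier inversion,
$$E\,\xi_t(h)\xi_0(h')=\sum_{\pi\in\Pi}\int e^{\iota t\theta+\iota\sum_{i\le k}(h_ix_i+h_i'x_{n+i})}\prod_{b\in\pi}\tilde f(x_b)\,dx,\qquad\theta=x_1+\dots+x_n .$$
Each integral is with respect to Haar probability on the group of $x\in\mathbb T^{2n}$ that sum to zero on every block. Each is absolutely summable in $t$, because it is a product of cumulants of blocks that meet both halves.

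Adding $\theta$ to one coordinate $i\le n$ and subtracting it from a coordinate $j>n$ of the same block identifies this group with $\mathbb H_\pi\times\mathbb T$. So the integrals are the Fourier coefficients of a continuous function of $\theta$, and their sum over $t$ is its value at $\theta=0$. This proves (3.4) for $e_h$ and $e_{h'}$.

Since every block meets both halves, $\mathbb H_\pi$ projects onto $\mathbb T^k$ in both $\lambda$ and $\omega$. Both are thus uniform under $\sigma_\pi$, and the right side of (3.4) is a bounded form on $L^2$. Density completes the proof. ∎

### 5.4. Proof of Theorem 1 and Remark 1

The finite-dimensional distributions converge by (5.13) and the convergence for trigonometric polynomials.

For tightness we use chaining. Suppose that a linear process $Y$, indexed by functions on $\Lambda^k$, satisfies
$$\Big\|\max_{j\le N}|Y(g_j)|\Big\|_2\le K(1+\log N)^{n/2}\max_j\|g_j\|_{L^2(\mu)}$$
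for a probability $\mu$ and all finite families. Let $\mathcal F$ lie in the $L^2(\mu)$ ball of radius $x$. Take minimal $2^{-i}x$-nets of $\mathcal F$, of sizes $N_i$, starting with $\{0\}$. At level $i$ there are at most $N_i^2$ links, each of norm at most $3\cdot2^{-i}x$. The chains converge because $L^2(\mu)$ is finite-dimensional. Hence
$$\Big\|\sup_{\mathcal F}|Y|\Big\|_2\le CK\sum_{i\ge1}2^{-i}x\,(1+\log N_i)^{n/2}.$$

Apply this to $R_T$ with the normalized $\mu_T$, and to $L_T$ with the uniform measure. Take for $\mathcal F$ either $\mathcal G$ or a set of differences of its elements. By Lemma 4,
$$\Big\|\sup_{\mathcal G}|R_T|\Big\|_2\le C\mu_T(\Lambda^k)^{1/2}J(1)\to0,\qquad\Big\|\sup_{\|g-g'\|_\Lambda\le x}|L_T(g-g')|\Big\|_2\le CJ(x),\tag{5.14}$$
and $\|\sup_{\mathcal G}|L_T|\|_2\le CJ(1)$. This proves the moment bound.

Assumption G gives $\sup_g\|g-g_T\|_{\mathbb T}\to0$. It follows that $\mathcal G$ is totally bounded in $\|\cdot\|_{\mathbb T}$, and that $\|g-g'\|_\Lambda\to\|g-g'\|_{\mathbb T}$ uniformly. Since $J(x)\to0$ as $x\to0$, (5.14) gives asymptotic equicontinuity. Weak convergence and continuity of the limit follow from van der Vaart and Wellner (1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). Proposition 1 changes the centering. A weight with $g(-\lambda)=\overline{g(\lambda)}$ has real Fourier coefficients, so $Z(g)$ is real.

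For finite $\mathcal G$, Assumption D[k] was used only through $\gamma_r\in\ell^2$, Lemma 3 with $N=1$, and the limit theorem for sums of the $\xi_t(h)$. Suppose instead that all cumulants are summable. The first property is then immediate. In (W3), each block meets both Wick products, so its cumulant kernel has bounded absolute row and column sums. Schur's test gives $\|W(a)\|_2\le C\|a\|_{\ell^2}$, and (5.4) then gives Lemma 3 for $N=1$, with a constant depending on the process. Finally, the $\xi_t(h)$ have summable joint cumulants by the product formula (Brillinger, 2001, Theorem 2.3.2). So the variances of their normalized sums converge, and the cumulants of order $j\ge3$ are $O(T^{1-j/2})$. This proves Remark 1. ∎

### 5.5. Proof of Theorem 2

Suppose that the joint moments of order at most $n$ are those of an i.i.d. sequence. Then $\gamma_r(h)=0$ for $h\ne0$ and $r\le k$, so all $\Gamma_r$ and all $a_{1,S}$ vanish. The algebraic identity (5.10) becomes
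$$Z_T(1)=(2\pi)^kT^{-1/2}\sum_{t\le T}P(X_t)-L_T(1-\Phi).\tag{5.15}$$
Here $P(X_t)={:}X_t\cdots X_t{:}$ is a monic polynomial of degree $n$, whose coefficients are polynomials in the first $n$ moments of $X_0$.

**(i)** Truncate the observations at level $T^{1/(2n-1)}$. With probability tending to one, this does not change the sample. The centered truncated variables have $2n$th moment $O(T^{1/(2n-1)})=o(T)$. For them, the first bound of Lemma 4 gives $\|L_T(1-\Phi)\|_2\to0$.

The coefficients of $P$ stay bounded, and $X_0^r$ has finite variance for $r<n$. By (5.15), there are constants $m_T'$ such that
$$\sqrt T\,\widehat M_1=(2\pi)^kT^{-1/2}\sum_{t\le T}X_t^n+m_T'+O_P(1).$$
By the converse to the central limit theorem, tightness under any centering would imply $EX_0^{2n}<\infty$.

**(ii)** Put $c_j'=\min(c_j,1)$ and $\psi_j=\varepsilon c_j'/(1+c_1'+\dots+c_j')$. By the Abel–Dini theorem, $\sum\psi_j=\infty$ and $\sum\psi_j^2<\infty$. Let the $\zeta_t$ be standard normal and the $\eta_t$ uniform on $\{1,\dots,n\}$, all independent. With $\epsilon_t=(\zeta_t,\eta_t)$, define
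$$Y_t=\sum_{j\ge1}\psi_j\zeta_{t-j},\qquad X_t=\cos\frac{Y_t-\pi/2+2\pi\eta_t}n .$$
For small $\varepsilon>0$ we have $\delta_{2n}(j)\le c_j$ for all $j\ge1$.

Given $\zeta$, the $X_t$ are independent. Expanding powers of the cosine shows that $EX_t=0$, that $E(X_t^r\mid\zeta)$ is constant for $r<n$, and that
$$E(X_t^n\mid\zeta)=\text{const}+2^{1-n}\sin Y_t .$$
Hence all joint moments of order at most $2n$ agree with those of the i.i.d. sequence with the same marginal, except for $EX_s^nX_t^n$ with $s\ne t$. In particular (5.15) holds.

For $a=a^{1-\Phi}$ we have $\|a\|_{\ell^2}^2=T\|1-\Phi\|_\Lambda^2=O(1)$ and $a(t,\dots,t)=O(1/T)$. By Lemma 2, $E|W(a)|^2=O(1)$ for the i.i.d. sequence. In $|W(a)|^2$, the exceptional monomials arise as products of $X_s^jX_t^{n-j}$ and $X_s^{n-j}X_t^j$. For $0<j<n$, their absolute coefficients sum to $O(\|a\|_{\ell^2}^2)$ by Cauchy–Schwarz. For $j\in\{0,n\}$ they sum to $T^2\cdot O(T^{-2})$. So $E|W(a)|^2=O(1)$ for our process too, and $L_T(1-\Phi)\to0$ in probability.

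The variables $P(X_t)-2^{1-n}\sin Y_t$ are bounded, centered and uncorrelated. Therefore
$$Z_T(1)=(2\pi)^k2^{1-n}\,T^{-1/2}S_T+O_P(1),\qquad S_T=\sum_{t\le T}\sin Y_t .$$
Let $\varrho(h)=EY_0Y_h\ge0$ and $s_T^2=\operatorname{Var}\sum_{t\le T}Y_t$. Since $\sum_h\varrho(h)=\infty$, we have $s_T^2/T\to\infty$. Gaussian calculations give
$$E\sin Y_0\sin Y_h=e^{-\varrho(0)}\sinh\varrho(h)\le\varrho(h),\qquad EY_0\sin Y_h=e^{-\varrho(0)/2}\varrho(h).$$
So $S_T/s_T$ is bounded in $L^2$, and its covariance with the standard normal variable $s_T^{-1}\sum_{t\le T}Y_t$ equals $e^{-\varrho(0)/2}$. It therefore cannot tend to zero in probability, and $T^{-1/2}S_T$ is not tight. Since $S_T$ is symmetric, no centering makes it tight. ∎

### 5.6. Proof of Corollary 1

Replacing $\widehat M_g$ by $M_g$ changes all the subsample statistics by at most $O_P(\sqrt{T'/T})$. So it suffices to consider $\theta_t=\sqrt{T'}\sup_g|\widehat M_{g,t}-M_g|$.

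Fix $\varepsilon>0$. Use Proposition 1 to remove the bias, (5.14) to pass to finitely many weights, and (5.13) to pass to trigonometric polynomials. Then apply (5.12) and (5.11). This yields an integer $m$, independent of $T'$, and variables $\theta_t'$ depending only on $\epsilon_{t-m},\dots,\epsilon_{t+T'+m}$, such that $E|\theta_t-\theta_t'|\le\varepsilon$ for large $T'$.

For a bounded Lipschitz function $\varphi$, the average of the $\varphi(\theta_t')$ has variance $O(T'/T)$. Since $\varepsilon$ is arbitrary, the average of the $\varphi(\theta_t)$ differs from $E\varphi(\theta_0)$ by $o_P(1)$. By Theorem 1, $E\varphi(\theta_0)\to\int\varphi\,dF$, and the corollary follows. ∎

### 5.7. Proof of Theorem 3

The function $1/\Psi$ is Lipschitz. By Example 2, a multiple of the class $\{g_A\}$ satisfies Assumption G and (2.2).

Under $H_0$, Assumption D[2] holds and $M_{g_A}=E\epsilon_0^3\int u_A=0$. Thus $\mathcal T\Rightarrow\sup_A|Z(g_A)|$. To see that the limit process is not zero, note that the filter cancels in (3.4). Hence $V(g_A,g_A)=V_\epsilon(u_A,u_A)$, where $V_\epsilon$ is the form belonging to the sequence $\{\epsilon_t\}$. The $u_A$ span a dense subspace of the functions with integral zero, and by (3.3),
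$$V_\epsilon(e_{(1,2)},e_{(1,2)})=(2\pi)^4(E\epsilon_0^2)^3>0 .$$
So $V(g_A,g_A)>0$ for some $A$, and $F$ is continuous. By Corollary 1, $\widehat F_T(\mathcal T)$ is asymptotically uniform, which gives the level.

Under the stated alternative, $M_{g_A}\ne0$ for some $A$, so $\mathcal T\to\infty$ in probability. Corollary 1 still applies, and therefore $\widehat F_T(\mathcal T)\to1$ in probability. ∎
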